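\documentclass[3p]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\closure}{_{\operatorname{cl}}}
\newcommand{\threshold}{^{\operatorname{th}}}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of Local Stability and Safety \\ for Distributed Transient Frequency Control with Budgets}
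\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Yuan, Zhao and Cort\'es on transient frequency control with dynamic budgets. The setting is theirs: swing dynamics with constant injections, an equilibrium with line angles below $\pi/2$, a locally Lipschitz policy obeying their constraints, and an admissible initial state below the critical energy. Convergence follows by differentiating the product of angle deviation and momentum, and safety follows from the sign of one derivative. The proof does not use LaSalle's invariance principle, Nagumo's theorem, uniqueness of the equilibrium, or a strict Lyapunov function. It also does not use the original bound on the budget parameters. When that bound is imposed, we show in addition that the budgets vanish by a time that is independent of the policy.
\end{abstract}

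\begin{keyword}
Distributed Control; Power Systems; Transient Safety; Virial Identity.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A learned frequency controller can be certified by confining the search to policies that are all stable and safe. Yuan, Zhao and Cort\'es~\cite{YZC} describe such a search space for the swing equations, in which neighboring buses trade \emph{budgets} of dissipation. Their main result~\cite[Theorem~4.4]{YZC} has five conclusions: well-posedness, invariance of an energy sublevel set, local asymptotic stability, frequency safety, and vanishing of the budgets in finite time. The purpose of this paper is to derive all five by direct calculation.

\subsection*{Literature Review}

The proof in~\cite{YZC}, which is the only proof of this theorem known to us, builds on the work of Zhang and Cort\'es~\cite{ZC}. Safety is quoted from~\cite[Lemma~4.4]{ZC}, where it is deduced from Nagumo's theorem. Convergence is obtained from LaSalle's invariance principle. Identifying the largest invariant set then requires uniqueness of the power flow solution, which is quoted from~\cite{DCB}. The recent certificate for the uncontrolled network in~\cite[Theorem~13]{Chertkov} also combines invariance with uniqueness. For other controllers, the works~\cite{WDM,CJZ} avoid the invariance principle by constructing strict Lyapunov functions. This gives exponential rates, but it involves a small tuning parameter, two-sided quadratic bounds, and the positive definiteness of a state-dependent matrix.

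The tool used here comes from mechanics and optimization. Differentiating position times momentum is the virial argument of Clausius~\cite{Clausius}. Combined with convexity, it is a standard way to study the heavy ball with friction, see Alvarez~\cite{Alvarez}. The closest argument to ours is that of Cabot, Engler and Gadat~\cite[Proposition~3.1 and Corollary~3.1]{CEG}, who prove energy decay in this way for unforced systems with scalar damping.

\subsection*{Statement of Contributions}

We prove the five conclusions of~\cite[Theorem~4.4]{YZC}, for the same initial states, from three differential inequalities. The dissipation inequality and the resulting confinement of trajectories are those of~\cite{ZC,YZC}, and we reprove them. The simplification lies in the other two. A sign condition outside the safe interval replaces Nagumo's theorem. A virial inequality replaces both the invariance principle and the uniqueness theorem, and it requires only that the sine be increasing on $[-\pi/2,\pi/2]$. Beyond calculus and linear algebra, the only result invoked is the basic existence theorem for differential equations.

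The proof works for arbitrary budget parameters. Under the bound on these parameters assumed in~\cite{YZC}, it also yields one time after which the budgets and inputs of every policy in the search space are zero. The statement in~\cite{YZC} is formulated in terms of an equilibrium with line angles below $\pi/2$. We list the existence of this equilibrium as a hypothesis, for the reason given in Remark~\ref{rem:existence}.

\section{Preliminaries}\label{sec:prelim}

This section fixes the model, using the notation of~\cite{YZC}.

\subsection{Notations}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms, and $\ones_n$ for the all-ones vector. A matrix $A$ has rows $[A]_i$, entries $[A]_{ij}$ and pseudo-inverse $A^\dagger$. Recall that $AA^\dagger z=z$ for $z\in\Range(A)$ and that $A^\dagger A$ is an orthogonal projection. A class-$\Kc$ function is a continuous, strictly increasing map $\alpha:\real\to\real$ with $\alpha(0)=0$. As in~\cite{ZC}, \emph{Lipschitz} means locally Lipschitz.

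We use the following form of the existence theorem~\cite[Theorems~3.1 and~3.3]{Khalil}. If $F:\real^N\to\real^N$ is Lipschitz, then $\dot x=F(x)$ has a unique maximal forward solution from each initial state, and this solution is defined for all $t\ge0$ if it remains in a compact set.

\subsection{Graph theory}

The network is a connected undirected graph $\Gc=(\Ic,\Ec)$ with buses $\Ic=\{1,\dots,n\}$ and $m\ge1$ lines. Its adjacency matrix $\Ac$ is symmetric and nonnegative, and its Laplacian acts by $[\Lc]_i\xi=\sum_{j\ne i}[\Ac]_{ij}(\xi_i-\xi_j)$. Subgraphs inherit these weights. Once the lines are oriented, the incidence matrix $B\in\real^{n\times m}$ has in each column a $1$ at the source, a $-1$ at the target, and zeros elsewhere. In particular, $B^\top\ones_n=0$.

\subsection{Power network dynamics}

The state $x=(\lambda,\omega)\in\real^{m+n}$ consists of the line angle differences and the bus frequency deviations. It obeys
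\begin{align}\label{eq:swing}
\dot\lambda=B^\top\omega,\qquad M\dot\omega=-D\omega-BY_b\sin\lambda+u+p .
\end{align}
The inertia, damping and susceptance matrices $M$, $D$, $Y_b$ are diagonal, with positive diagonal entries $M_i$, $D_i$, $[Y_b]_{kk}$. The injection $p\in\real^n$ is constant, and $u\in\real^n$ is the control. An initial state is \emph{admissible} if $\lambda(0)\in\Range(B^\top)$.

Let $\Gamma=(-\pi/2,\pi/2)^m$, with closure $\Gamma\closure$, and set $\omega^\infty=\sum_ip_i/\sum_iD_i$ and $\tilde p=p-\omega^\infty D\ones_n$. The equilibrium of interest is $x^\infty=(\lambda^\infty,\omega^\infty\ones_n)$, where
\begin{align}\label{eq:equilibrium}
\lambda^\infty\in\Gamma\cap\Range(B^\top),\qquad BY_b\sin\lambda^\infty=\tilde p .
\end{align}
In terms of the deviations
\begin{align*}
z=\lambda-\lambda^\infty,\qquad w=\omega-\omega^\infty\ones_n,\qquad g=Y_b(\sin\lambda-\sin\lambda^\infty),
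\end{align*}
the dynamics read
\begin{align}\label{eq:shifted}
\dot z=B^\top w,\qquad M\dot w=u-Dw-Bg .
\end{align}
The energy function of~\cite{ZC,YZC} is
\begin{align*}
V(x)=\tfrac12w^\top Mw+U(\lambda),\qquad
U(\lambda)=\sum_{k=1}^m[Y_b]_{kk}\int_{\lambda_k^\infty}^{\lambda_k}(\sin s-\sin\lambda_k^\infty)\,ds ,
\end{align*}
so that $\nabla U=g$. The critical energy and the associated sublevel sets are
\begin{align*}
c=\min_{\lambda\in\partial\Gamma\closure}U(\lambda),\qquad
\Jc_\beta=\{x\mid\lambda\in\Gamma\closure,\ V(x)\le c/\beta\},\quad\beta>0 .
\end{align*}

\section{Problem Formulation}\label{sec:problem}

Each bus $i$ has a safe interval $[\underline\omega_i,\overline\omega_i]$ and a dead zone $[\underline\omega_i\threshold,\overline\omega_i\threshold]$, with
\begin{align}\label{eq:thresholds}
\underline\omega_i<\underline\omega_i\threshold<\omega^\infty<\overline\omega_i\threshold<\overline\omega_i .
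\end{align}
Put $r_i=\min\{\overline\omega_i\threshold-\omega^\infty,\ \omega^\infty-\underline\omega_i\threshold\}$ and $r=\min_ir_i>0$.

At a given state, keep only the lines whose two endpoints are both outside their dead zones, and let $\tilde\Lc$ be the Laplacian of the resulting subgraph on $\Ic$. For a parameter $\xi\in\real^n$, the budget of bus $i$ is $b_i=[\tilde\Lc]_i\xi$. Each retained line contributes opposite amounts to its endpoints, and a bus in its dead zone meets no retained line. Therefore, as observed in~\cite{YZC},
\begin{align}\label{eq:budgets}
\sum_{i=1}^nb_i=0,\qquad b_i=0\ \text{ if }\ \omega_i\in[\underline\omega_i\threshold,\overline\omega_i\threshold].
\end{align}

Fix constants $0<\tilde D_i<D_i$ and class-$\Kc$ functions $\overline\alpha_i,\underline\alpha_i$. With $q_i=D_i\omega_i+[BY_b]_i\sin\lambda-p_i$, define the barrier terms
\begin{align*}
\overline s_i=\frac{\overline\alpha_i(\overline\omega_i-\omega_i)}{\omega_i-\overline\omega_i\threshold}+q_i,\qquad
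\underline s_i=\frac{\underline\alpha_i(\underline\omega_i-\omega_i)}{\underline\omega_i\threshold-\omega_i}+q_i .
\end{align*}
The search space of~\cite{YZC} consists of the policies $u(x,p)$ that are Lipschitz in $x$ and satisfy, at every state and every bus,
\begin{align}\label{eq:policy}
\begin{cases}
u_i\le\min\{\tilde D_iw_i+b_i/w_i,\ \overline s_i\} & \omega_i>\overline\omega_i\threshold,\\
u_i=0 & \underline\omega_i\threshold\le\omega_i\le\overline\omega_i\threshold,\\
u_i\ge\max\{\tilde D_iw_i+b_i/w_i,\ \underline s_i\} & \omega_i<\underline\omega_i\threshold .
\end{cases}
\end{align}
Our task is to establish stability and safety under the following hypotheses.

\begin{assumption}\longthmtitle{Standing hypotheses}\label{as:standing}
The vector $\lambda^\infty$ satisfies~\eqref{eq:equilibrium}, the thresholds satisfy~\eqref{eq:thresholds}, and the loop in~\eqref{eq:swing} is closed with a Lipschitz policy that satisfies~\eqref{eq:policy} for some $\xi\in\real^n$.
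\end{assumption}

The statement in~\cite{YZC} carries two further conditions. The first is
\begin{align}\label{eq:xi}
\|[\Lc]_i\|_1\|\xi\|_\infty\le\tilde D_ir_i^2\quad\text{for all }i\in\Ic,
\end{align}
which we use only in Section~\ref{sec:further}. The second is
\begin{align}\label{eq:dcb}
\|B^\top(BY_bB^\top)^\dagger\tilde p\|_\infty<1,
\end{align}
which serves there to supply $\lambda^\infty$.

\begin{remark}\longthmtitle{Existence of the equilibrium}\label{rem:existence}
D\"orfler, Chertkov and Bullo~\cite{DCB} prove that~\eqref{eq:dcb} yields an equilibrium for several classes of networks, but they also report counterexamples. The following instance is modeled on theirs.

Take a cyclically oriented $5$-cycle with $Y_b=I$, so that $\ker B$ is spanned by $\ones_5$ and $\Range(B^\top)$ consists of the vectors with zero sum. Let $f=0.99\,(1,1,-1,-\frac12,-\frac12)^\top$ and $p=Bf$. Then $\tilde p=p$, and the left side of~\eqref{eq:dcb} equals $\|f\|_\infty=0.99$. A solution of~\eqref{eq:equilibrium} would have $\sin\lambda^\infty=f+s\ones_5$, and the third entry forces $s\ge-0.01$. This gives the contradiction
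\begin{align*}
0=\sum_k\lambda_k^\infty\ge2\arcsin0.98-90^\circ-2\arcsin0.505>154^\circ-90^\circ-62^\circ>0 .
\end{align*}
Without $\lambda^\infty$, neither $V$ nor $\Jc_\beta$ is defined. Assumption~\ref{as:standing} thus covers every case in which the statement of~\cite[Theorem~4.4]{YZC} has a meaning. \oprocend
\end{remark}

\section{Stability and Safety of the Control Policies}\label{sec:proof}

We derive one differential inequality for each of safety, stability and convergence, and then collect the conclusions. Assumption~\ref{as:standing} is in force throughout.

\subsection{Inequality ensuring frequency invariance}

Outside its safe interval, a frequency can only move toward that interval.

\begin{lemma}\longthmtitle{Frequency invariance}\label{lem:safety}
Along any solution with $\omega_i(0)\in[\underline\omega_i,\overline\omega_i]$, the frequency $\omega_i$ remains in $[\underline\omega_i,\overline\omega_i]$.
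\end{lemma}
\begin{proof}
Whenever $\omega_i>\overline\omega_i$, we have $M_i\dot\omega_i=u_i-q_i\le\overline s_i-q_i<0$. Suppose $\omega_i(t)>\overline\omega_i$, and let $\tau$ be the last time before $t$ with $\omega_i(\tau)=\overline\omega_i$. Then $\omega_i$ decreases on $[\tau,t]$, a contradiction. The lower bound follows in the same way, since $M_i\dot\omega_i\ge\underline s_i-q_i>0$ whenever $\omega_i<\underline\omega_i$.
\end{proof}

\subsection{Inequality ensuring stability}

Since the sine is strictly increasing on $[-\pi/2,\pi/2]$, for $\lambda\in\Gamma\closure$ the $k$-th integral in $U$ is at most $z_k(\sin\lambda_k-\sin\lambda_k^\infty)$, and it is positive unless $z_k=0$. Hence
\begin{align}\label{eq:convex}
0\le U(\lambda)\le z^\top g\quad\text{on }\Gamma\closure,
\end{align}
with $U=0$ only at $\lambda^\infty$. Thus $c>0$, and $\Jc_\beta$ is a compact neighborhood of $x^\infty$ on which $V$ has no other zero. By compactness, for each $\epsilon>0$ there is $\eta>0$ such that
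\begin{align}\label{eq:small}
x\in\Jc_\beta,\ V(x)<\eta\quad\Longrightarrow\quad\|x-x^\infty\|<\epsilon .
\end{align}

\begin{lemma}\longthmtitle{Dissipation and stability}\label{lem:dissipation}
Let $\delta=\min_i(D_i-\tilde D_i)>0$. Along any solution,
\begin{align}\label{eq:dissipation}
\dot V=w^\top u-w^\top Dw\le-\delta\|w\|^2 .
\end{align}
If $x(0)\in\Jc_\beta$ with $\beta>1$, the solution is unique, exists for all $t\ge0$, and stays in $\Jc_\beta$. Moreover, $x^\infty$ is stable.
\end{lemma}
\begin{proof}
The equality follows from~\eqref{eq:shifted} and $\nabla U=g$. At every bus,
\begin{align}\label{eq:power}
w_iu_i\le\tilde D_iw_i^2+b_i .
\end{align}
Outside the dead zone this is~\eqref{eq:policy} multiplied by $w_i$, and inside it $u_i=b_i=0$. Summing over $i$ and using~\eqref{eq:budgets} gives~\eqref{eq:dissipation}.

If $x(0)\in\Jc_\beta$, then $V\le c/\beta<c$ along the maximal solution. Since $V\ge c$ whenever $\lambda\in\partial\Gamma\closure$, the angles never reach that boundary. The solution therefore stays in the compact set $\Jc_\beta$ and exists for all $t\ge0$. Finally, the set $\{x\in\Jc_\beta\mid V(x)<\eta\}$ is a forward invariant neighborhood of $x^\infty$, so~\eqref{eq:small} gives stability.
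\end{proof}

\subsection{Inequality ensuring convergence}

Dissipation shows that the frequency deviation is small on average. The virial argument transfers this to the whole energy.

\begin{lemma}\longthmtitle{Energy decay}\label{lem:decay}
If $x(0)\in\Jc_\beta$ is admissible and $\beta>1$, then $\lambda(t)\in\Range(B^\top)$ for all $t\ge0$, and $V(x(t))=O(t^{-1/2})$ as $t\to\infty$.
\end{lemma}
\begin{proof}
The first claim follows from $\dot\lambda=B^\top\omega$. Hence $y=(B^\top)^\dagger z$ satisfies $B^\top y=z$, and $\|\dot y\|\le\|w\|$. By~\eqref{eq:shifted}, the virial $h=y^\top Mw$ has derivative
\begin{align*}
\dot h=\dot y^\top Mw+y^\top(u-Dw)-z^\top g .
\end{align*}
Add $V$ and use~\eqref{eq:convex}. Since $y$ and $w$ are bounded on $\Jc_1\supseteq\Jc_\beta$, there is a constant $C$, depending only on the network data, such that $|h|\le C$ and
\begin{align*}
V+\dot h\le(\dot y+\tfrac12w)^\top Mw+y^\top(u-Dw)\le C(\|w\|+\|u\|).
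\end{align*}
As $V$ is nonincreasing, integration gives
\begin{align}\label{eq:virial}
tV(x(t))\le\int_0^tV\,d\tau\le2C+C\int_0^t(\|w\|+\|u\|)\,d\tau .
\end{align}
By~\eqref{eq:dissipation} and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:average}
\int_0^\infty\|w\|^2\,d\tau\le c/\delta,\qquad\int_0^t\|w\|\,d\tau\le\sqrt{ct/\delta}.
\end{align}
The input is bounded on $\Jc_\beta$ and vanishes when $\|w\|\le r$, so $\|u\|$ is at most a constant multiple of $\|w\|$. The right side of~\eqref{eq:virial} is therefore $O(\sqrt t)$.
\end{proof}

\subsection{Stable and safe control policies}

The next result contains~\cite[Theorem~4.4]{YZC}.

\begin{theorem}\longthmtitle{Local asymptotic stability and transient safety}\label{thm:main}
Let Assumption~\ref{as:standing} hold, and suppose that $\lambda(0)\in\Range(B^\top)$ and $x(0)\in\Jc_\beta$ with $\beta>1$. Then:
\begin{enumerate}
\item The closed loop has a unique solution, defined on $[0,\infty)$;
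\item $\lambda(t)\in\Range(B^\top)$ and $x(t)\in\Jc_\beta$ for every $t\ge0$;
\item The equilibrium $x^\infty$ is stable, and $x(t)\to x^\infty$ as $t\to\infty$;
\item Every bus with $\omega_i(0)\in[\underline\omega_i,\overline\omega_i]$ has $\omega_i(t)\in[\underline\omega_i,\overline\omega_i]$ for every $t\ge0$;
\item There is $t_0>0$ such that all budgets are zero for $t>t_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:dissipation} and~\ref{lem:decay} give 1), 2), stability, and $V(x(t))\to0$. By~\eqref{eq:small}, this completes~3). Statement 4) is Lemma~\ref{lem:safety}. By 3), eventually $\|w\|\le r$. Every bus is then in its dead zone, and 5) follows from~\eqref{eq:budgets}.
\end{proof}

\section{Role of the Bound on the Budgets}\label{sec:further}

The proof of the theorem is complete, and it did not use~\eqref{eq:xi}. We now record what that bound adds. It implies $|b_i|\le\|[\Lc]_i\|_1\|\xi\|_\infty\le\tilde D_ir_i^2$. Since $b_i=0$ when $|w_i|\le r_i$, we obtain
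\begin{align}\label{eq:budget-bound}
|b_i|\le\tilde D_iw_i^2\quad\text{at every state.}
\end{align}
The constraints~\eqref{eq:policy} allow arbitrarily large inputs, so one might expect the time $t_0$ to be unbounded over the search space. The next result shows that it is bounded.

\begin{proposition}\longthmtitle{A vanishing time common to all policies}\label{prop:uniform}
Under the hypotheses of Theorem~\ref{thm:main} and the bound~\eqref{eq:xi}, all inputs and budgets are zero after a time $t_0$ that depends only on the network data $B,Y_b,M,D,p,\lambda^\infty$, the constants $\tilde D_i$, and the thresholds.
\end{proposition}
\begin{proof}
By~\eqref{eq:power} and~\eqref{eq:budget-bound}, $w_iu_i\le2D_iw_i^2$, and hence $|w_iu_i|\le4D_iw_i^2-w_iu_i$. Since $u_i=0$ when $|w_i|\le r$, the equality in~\eqref{eq:dissipation} gives
\begin{align*}
r\|u\|\le\sum_{i=1}^n|w_iu_i|\le3w^\top Dw-\dot V .
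\end{align*}
Integrating and using~\eqref{eq:average}, we get $\int_0^\infty\|u\|\,d\tau\le\frac cr(1+\frac3\delta\max_iD_i)$. Now~\eqref{eq:virial} yields $V(x(t))\le K(t^{-1}+t^{-1/2})$, where $K$ depends only on the listed data. Once this bound is below $\frac12r^2\min_iM_i$, we have $\|w\|\le r$, and so $u_i=b_i=0$ for all $i$.
\end{proof}

\begin{remark}\longthmtitle{The search space is nonempty}
In~\cite{YZC}, the bound~\eqref{eq:xi} is used to argue that some Lipschitz policy satisfies~\eqref{eq:policy}. This is not among the five conclusions, but it also follows from~\eqref{eq:budget-bound}. Indeed, $\tilde D_iw_i+b_i/w_i$ is nonnegative above the dead zone and nonpositive below it. Hence~\eqref{eq:policy} holds for the controller of~\cite[Proposition~5.1]{ZC}, which equals $\min\{0,\overline s_i\}$ above the dead zone, $\max\{0,\underline s_i\}$ below it, and zero inside it.

This $u_i$ vanishes near any state where $\omega_i$ is at a threshold, because $\overline s_i\to+\infty$, respectively $\underline s_i\to-\infty$, as the threshold is approached from outside. It is therefore Lipschitz if $\overline\alpha_i$ and $\underline\alpha_i$ are. Otherwise, replace $\overline\alpha_i(s)$ by its average over $[s-\epsilon,s]$ and $\underline\alpha_i(s)$ by its average over $[s,s+\epsilon]$. The averages are continuously differentiable, they only tighten~\eqref{eq:policy}, and for small $\epsilon>0$ they preserve the two limits. \oprocend
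\end{remark}

\section{Conclusions}

We have proved the stability and safety theorem of~\cite{YZC} from a sign condition, a dissipation inequality and a virial inequality. The argument applies to every Lipschitz policy satisfying the budget and barrier constraints, for admissible initial states below the critical energy of an equilibrium with line angles below $\pi/2$. The bound on the budget parameters is not needed for the theorem. When imposed, it ensures that such policies exist and that they all switch off by a common time. We have not tried to optimize this time, and an estimate sharp enough to guide the choice of a training horizon is left for future work.

\end{document}
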